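\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cS}{{\mathcal S}}
\DeclareMathOperator{\ini}{in}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Dimension and identifiability of mixtures of homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixtures of $K$ homogeneous Markov chains on $S$ states observed at $T$ time points. For fixed $S$ and all sufficiently large $T$ we prove that the mixture model has, for every $K$, the dimension predicted by counting parameters. Moreover a generic mixture is then identifiable for every $K$ allowed by the count, except possibly the largest one, which is of order $T^{S(S-1)}$. This holds for the ordinary chain and for the toric homogeneous Markov chain model with or without initial parameters. For the ordinary chain we also show, for all $S$ and $K$, that three time points more than the count requires suffice for generic identifiability. Our main tool is a theorem of Alexander--Hirschowitz type for arbitrary spaces of polynomials whose dimension is large relative to their degree.
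\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_T$, $T\ge3$, be a process with values in $\cS=\{1,\dots,S\}$, $S\ge2$. The homogeneous Markov chain model assigns to a path $\omega=(s_1,\dots,s_T)$ the probability
\begin{equation}\label{eq:mc}
p(\omega)=\pi_{s_1}P_{s_1s_2}\cdots P_{s_{T-1}s_T},
\end{equation}
where $\pi$ is a distribution and $P$ is a stochastic matrix. Takemura and Hara \cite{TH} studied the toric homogeneous Markov chain (THMC) model
\begin{equation}\label{eq:thmc}
p(\omega)=c\,\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
whose parameters are arbitrary positive numbers. Hara and Takemura \cite{HT} treated the two-state case of the THMC model without initial parameters
\begin{equation}\label{eq:thmc0}
p(\omega)=c\,\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
which goes back to \cite{ASCB}. Their Markov bases give exact tests of the hypothesis that all observed paths come from one member of the model. A standard alternative is that the population consists of $K$ latent classes:
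\begin{equation}\label{eq:mix}
p=\lambda_1p_1+\dots+\lambda_Kp_K,\qquad \lambda_k>0,\quad \sum_k\lambda_k=1,
\end{equation}
where $p_1,\dots,p_K$ belong to the model. In this paper we ask how many classes can be told apart from paths of length $T$.

The degree one moves in \cite{TH,HT} point to an upper bound. Two paths with the same sufficient statistic are equally likely under every member of the model, and hence under every mixture. As a result the linear span of the model has a dimension $N$ of order only $T^{S(S-1)}$, although there are $S^T$ paths. If the model has dimension $r-1$, then the set of mixtures \eqref{eq:mix} has dimension at most $\min(rK,N)-1$, and identifiability requires $rK\le N$. Counts of this kind are not always attained, as the exceptions in the theorem of Alexander and Hirschowitz \cite{AH95} show.

For \eqref{eq:mc} with two states, Browning and Carro \cite{BC14} gave this count as the criterion for generic local identifiability, and in \cite{BC13} they obtained global identifiability for $T\ge2K$. For more states there are sufficient conditions based on matrix and tensor decompositions \cite{KS,GKV,ST}; see also \cite{AMR} for this method. On the geometric side, the asymptotic theorem of Alexander and Hirschowitz \cite{AH00} concerns complete linear systems of high powers of an ample line bundle, and the systems arising from Markov chains are not given in that form. The closest general result that we know is due to Laface, Massarenti and Rischter \cite{LMR}. For a toric model it gives the expected dimension when $rK\le N-M$, where $M$ is the largest number of exponent vectors in a hyperplane. For \eqref{eq:thmc} and \eqref{eq:thmc0} this $M$ is a positive fraction of $N$.

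We prove that for every $S$ and all sufficiently large $T$ the count gives the exact dimension for all $K$, in each of the three models. Generic identifiability follows for $K\le N/r-1$. For \eqref{eq:mc} we also determine the shortest identifying length to within three time points, for all $S$ and $K$.

Section 2 fixes the notation and collects four reductions. The results are stated in Section 3 and proved in Section 4. Section 5 illustrates them for two states, and Section 6 lists what remains open.

\section{Preliminaries}

\subsection{Notation and terminology}

We say that mixtures of $K$ components are \emph{identifiable} if, for parameters and weights outside a proper algebraic subset, the representation \eqref{eq:mix} is unique up to the order of its terms. They are \emph{finitely identifiable} if there are generically only finitely many representations.

Let $n(\omega)=(n_{ij})$ be the matrix of transition counts of $\omega$. The sufficient statistic of a path is $(s_1,n(\omega))$ for \eqref{eq:mc} and \eqref{eq:thmc}, and it is $n(\omega)$ for \eqref{eq:thmc0}. For $T\ge1$ let $\nu(T)$ be the number of distinct matrices $n(\omega)$ among the paths $\omega\in\cS^T$ with a given initial state. It does not depend on that state and it is nondecreasing in $T$. We put
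\[
m=S(S-1).
\]

A \emph{system} is a finite-dimensional complex vector space $V$ of Laurent polynomials in $r-1$ variables $\theta$. A polynomial is \emph{singular} at a point if it vanishes there together with its first derivatives. Let $\rho_K(V)$ be the codimension in $V$ of the subspace of polynomials singular at $K$ generic points. Special points can only give a smaller codimension. The number $\rho_K(V)$ is unchanged if we multiply $V$ by a nonzero polynomial or make a change of variables with nonzero Jacobian. We call $V$ \emph{nondefective} if
\[
\rho_K(V)=\min(rK,\dim V)\qquad\text{for all }K.
\]
It is enough to check this for $K=\lfloor\dim V/r\rfloor$ and $K=\lceil\dim V/r\rceil$. For a finite set $A$ of exponents, $\C[A]$ denotes the span of the corresponding monomials and $\rho_K(A)=\rho_K(\C[A])$.

Suppose that a model is given, up to a normalizing factor, by polynomials $p_\omega(\theta)$. Its system $V$ is the span of the $p_\omega$, and $N=\dim V$ is the dimension of the linear span of the model. The Jacobian of the map $(\lambda_k,\theta_k)_k\mapsto(\sum_k\lambda_kp_\omega(\theta_k))_\omega$, with unrestricted $\lambda_k$, has generic rank $\rho_K(V)$. This is Terracini's lemma. Hence the set of mixtures \eqref{eq:mix} has dimension $\rho_K(V)-1$. When $\rho_1(V)=r$, finite identifiability is equivalent to $\rho_K(V)=rK$.

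A \emph{layered system} has the form
\begin{equation}\label{eq:layer}
V=\bigoplus_{b\in B}z^bV_b ,
\end{equation}
where $B\subset\Z^e$ is finite and affinely spans $\R^e$, and the \emph{layers} $V_b$ are systems in further variables $x_1,\dots,x_d$. We always assume $d,e\ge1$, and here $r=d+e+1$.

A \emph{box} is a set $R=\prod_{i=1}^d\{0,\dots,D_i-1\}$. We put $M(R)=|R|/\min_iD_i$. By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most $k$ vanishes at no more than $kM(R)$ points of $R$. In particular, any set of more than $M(R)$ points of $R$ affinely spans $\R^d$. Note that $\C[R]$ is invariant under translations of $x$.

\subsection{Some reductions}

The reductions in this section are versions of known techniques. For Lemmas \ref{lem:ini} and \ref{lem:step} compare \cite{Dr,DJ}. Lemma \ref{lem:box}(i) is essentially the bound of \cite{LMR}, and Lemma \ref{lem:split} uses the specialization of \cite{AOP}. We include the short proofs.

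Let $w$ be a real weight vector giving distinct weights to the exponents which occur in $V$. Let $\ini_w(V)$ be the set of exponents of the terms of lowest weight of the nonzero members of $V$.

\begin{lemma}\label{lem:ini}
We have $|\ini_w(V)|=\dim V$ and $\rho_K(V)\ge\rho_K(\ini_w(V))$.
\end{lemma}

\begin{proof}
Choose a basis of $V$ with distinct lowest exponents. Substitute $t^{w_i}\theta_i$ for $\theta_i$ and let $t\downarrow0$. After rescaling, the basis converges to the monomials with exponents in $\ini_w(V)$. A rank cannot increase in the limit.
\end{proof}

Suppose that $A\subset\Z^{r-1}$ affinely spans $\R^{r-1}$. Scan $A$ in the order of increasing weight, and select each point which is not in the affine span of the points selected before. This gives a set $G$ of $r$ points. We call the passage from $A$ to $A\setminus G$ a \emph{step}.

\begin{lemma}\label{lem:step}
We have $\rho_K(A)\ge r+\rho_{K-1}(A\setminus G)$. In particular, if $\C[A\setminus G]$ is nondefective, then so is $\C[A]$.
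\end{lemma}

\begin{proof}
The polynomial $\sum c_\alpha\theta^\alpha$ is singular at $(1,\dots,1)$ if and only if $\sum c_\alpha(1,\alpha)=0$. These polynomials form a subspace $U$ of codimension $r$, and $\rho_K(A)\ge r+\rho_{K-1}(U)$. Each $\alpha\in A\setminus G$ is an affine combination of points of smaller weight, so it is the exponent of highest weight of a member of $U$. By counting, $\ini_{-w}(U)=A\setminus G$. Now apply Lemma \ref{lem:ini}.
\end{proof}

\begin{lemma}\label{lem:box}
Let $V\subset\C[R]$ for a box $R\subset\Z^d$, and let $M=M(R)$.
\begin{enumerate}
\item[(i)] If $\dim V\ge(d+1)K+M$, then $\rho_K(V)=(d+1)K$.
\item[(ii)] If $\dim V>kM$, then at a generic point every Taylor polynomial of order $k$ is attained by a member of $V$. If this point is translated to the origin and $w$ is close to $(1,\dots,1)$, then $\ini_w(V)$ is a subset of $R$ containing all exponents of total degree at most $k$.
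\end{enumerate}
\end{lemma}

\begin{proof}
By the limit in Lemma \ref{lem:ini}, it suffices to prove (i) and the first claim of (ii) for $V=\C[A]$ with $A\subset R$. In (i) we can make $K$ successive steps, because more than $M$ points are left before each of them.

For (ii), the linear combinations of derivatives of order at most $k$ at $(1,\dots,1)$ are the functionals $\sum c_\alpha x^\alpha\mapsto\sum c_\alpha q(\alpha)$ with $\deg q\le k$. No nonzero $q$ vanishes on $A$, so these derivatives are linearly independent on $\C[A]$. For the last claim, take members of $V$ whose Taylor polynomials are single monomials.
\end{proof}

If $B$ in \eqref{eq:layer} is affinely independent, a change of variables gives $V=\bigoplus_{i=0}^ez_iV_i$ with $z_0=1$.

\begin{lemma}\label{lem:split}
Let $V=\bigoplus_{i=0}^ez_iV_i$ and $K=K_0+\dots+K_e$ with integers $K_i\ge0$. Then
\[
\rho_K(V)\ge\sum_{i=0}^e\min\bigl(\dim V_i,\ \rho_{K_i}(V_i)+K-K_i\bigr).
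\]
\end{lemma}

\begin{proof}
The polynomial $\sum z_if_i$ is singular at $(z,x)$ if and only if
\[
f_0(x)=\dots=f_e(x)=0,\qquad \sum_iz_i\nabla f_i(x)=0 .
\]
These conditions are homogeneous in $(z_0,\dots,z_e)$, so any choice of these vectors gives a lower bound for $\rho_K(V)$. Take the $i$-th coordinate vector for $K_i$ of the points. Then the conditions separate: $f_i$ has to be singular at $K_i$ points and to vanish at the other $K-K_i$ points. Vanishing at a further generic point lowers the dimension of a nonzero system by one. This gives the $i$-th term, and a generic choice of the points $x$ works for all $i$ at once.
\end{proof}

\section{Main results}

We pass from dimension to uniqueness by the following theorem of Massarenti and Mella \cite[Theorem 1.5]{MM}.

\begin{proposition}\label{prop:MM}
Let $X\subset{\mathbb P}^{N-1}$ be an irreducible complex variety of dimension $r-1$ which is not contained in a hyperplane and whose Gauss map is generically finite. Suppose that $r(K+1)\le N$ and that the secant variety swept out by the spans of $K+1$ points of $X$ has dimension $r(K+1)-1$. Then a generic sum of $K$ points of the cone over $X$ has only one such representation, up to order.
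\end{proposition}

Besides \eqref{eq:mc}, \eqref{eq:thmc} and \eqref{eq:thmc0} we consider two \emph{restricted chains}. They are obtained from \eqref{eq:mc} by taking for $\pi$ a fixed distribution, or the stationary distribution of $P$. We put
\[
r=\begin{cases}
S^2&\text{for \eqref{eq:mc} and \eqref{eq:thmc0}},\\
S^2+S-1&\text{for \eqref{eq:thmc}},\\
S^2-S+1&\text{for the restricted chains}.
\end{cases}
\]
For \eqref{eq:mc}, \eqref{eq:thmc} and \eqref{eq:thmc0}, $N$ is the number of values of the sufficient statistic of one path. This is clear for the toric models, and for \eqref{eq:mc} it is shown in Lemma \ref{lem:chain}. Our main theorem is the following.

\begin{theorem}\label{thm:main}
For every $S\ge2$ there is $T_0(S)$ such that the following hold for all $T\ge T_0(S)$, all $K\ge1$ and each of these five models.
\begin{enumerate}
\item[(i)] The set of mixtures of $K$ components has dimension $\min(rK,N)-1$. Hence they are finitely identifiable if and only if $K\le N/r$.
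\item[(ii)] They are identifiable if $K\le N/r-1$.
\end{enumerate}
\end{theorem}

For \eqref{eq:mc}, \eqref{eq:thmc} and \eqref{eq:thmc0}, part (i) has an interpretation in terms of moves. For $T\ge T_0(S)$, the homogeneous ideal of the mixture model is generated by the binomials $p(\omega)-p(\omega')$ of the degree one moves if and only if $K\ge N/r$.

The next theorem does not require long paths.

\begin{theorem}\label{thm:all}
Consider the model \eqref{eq:mc}.
\begin{enumerate}
\item[(i)] Let $S,K\ge2$ and let $T_*$ be the least integer with $\nu(T_*)\ge SK$. Mixtures of $K$ components are not finitely identifiable if $T<T_*$, and they are identifiable if $T\ge T_*+3$.
\item[(ii)] For $S=2$ both conclusions of Theorem \ref{thm:main} hold for all $T\ge3$, with $r=4$ and $N=T^2-T+2$.
\end{enumerate}
\end{theorem}

The criterion for finite identifiability in (ii) is the one given in \cite{BC14}. We include a proof because identifiability is derived from it.

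Theorem \ref{thm:main} follows from an interpolation theorem in which nothing is assumed about the systems except their degrees and dimensions.

\begin{theorem}\label{thm:int}
\begin{enumerate}
\item[(i)] Let $V$ be a layered system \eqref{eq:layer} whose layers lie in $\C[R]$ for a box $R$. If
\[
\dim V_b\ge\frac{\dim V}{r}+2r^3M(R)\qquad\text{for all }b\in B,
\]
then $V$ is nondefective.
\item[(ii)] Let $V$ be a space of polynomials in $d\ge2$ variables, of degree less than $D$ in each variable. If $\dim V\ge21(d+1)^4D^{d-1/d}$, then $V$ is nondefective.
\end{enumerate}
\end{theorem}

The second term in (i) cannot be omitted. The polynomials of degree at most $2$ in $z$ and at most $2a$ in $x$ form three layers of dimension $\dim V/3=2a+1$. This system is defective, because some polynomial of bidegree $(1,a)$ vanishes at $2a+1$ given points and its square is singular at them.

\section{Proofs of the main results}

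We begin with two lemmas, which are enough for Theorem \ref{thm:all}. After that we prove Theorem \ref{thm:int} and deduce Theorem \ref{thm:main}.

\subsection{Two lemmas}

Read the states modulo $S$ and call the transitions $i\to i+1$ \emph{cyclic}. For a real $S\times S$ matrix $n$, let $\alpha(n)\in\R^m$ be the vector of its noncyclic entries. Let $|n|$ be the sum of all entries, and let $\partial n$ be the vector of row sums minus column sums. For a path we have $|n(\omega)|=T-1$ and $\partial n(\omega)={\bf e}_{s_1}-{\bf e}_{s_T}$, where ${\bf e}_s$ is a coordinate vector. If $\alpha(n)=0$ and $\partial n=0$, then the cyclic entries of $n$ are equal. By comparing dimensions it follows that
\begin{equation}\label{eq:iso}
n\mapsto(\alpha(n),\partial n,|n|)
\end{equation}
is a linear isomorphism onto $\R^m\times\{v\in\R^S\mid\sum v_i=0\}\times\R$.

We use the $m$ noncyclic entries of $P$ as its coordinates $x$. Let $V_s^T$ be the span of the polynomials $P_{s_1s_2}\cdots P_{s_{T-1}s_T}$ with $s_1=s$. After division by $\pi_1$, the system of \eqref{eq:mc} is the layered system $\bigoplus_s\pi_sV_s^T$, with $d=m$ and $e=S-1$.

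The first claim of the next lemma amounts to the completeness of the transition counts given the initial state; compare \cite{DW}.

\begin{lemma}\label{lem:chain}
We have $\dim V_s^T=\nu(T)$ and $(T/S)^m/m!\le\nu(T)\le T^m$.
\end{lemma}

\begin{proof}
Each cyclic entry of $P$ equals $1$ at $x=0$. So the term of lowest degree of the polynomial of a path with counts $n$ is $x^{\alpha(n)}$. Since
\[
s_T\equiv s_1+T-1+\sum_{i,j}(j-i-1)n_{ij}\pmod S,
\]
the pair $(s_1,\alpha(n))$ determines $s_T$. By \eqref{eq:iso} it then determines $n$. Thus distinct matrices give distinct lowest terms. This proves the first claim and the upper bound.

Any noncyclic transition can be made after at most $S-1$ cyclic ones, and a path can be prolonged by cyclic transitions. Hence every exponent of total degree at most $h=\lfloor(T-1)/S\rfloor$ occurs. Their number is $\binom{h+m}{m}\ge(T/S)^m/m!$.
\end{proof}

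\begin{lemma}\label{lem:gauss}
Let $V$ be the system of a model and suppose that $\rho_{K+1}(V)=r(K+1)$. Assume one of the following.
\begin{enumerate}
\item[(a)] $V$ is layered and $\rho_1(V_b)=d+1$ for all $b\in B$.
\item[(b)] $V$ attains every Taylor polynomial of order two at a generic point.
\end{enumerate}
Then mixtures of $K$ components are identifiable.
\end{lemma}

\begin{proof}
The admissible real parameters are Zariski dense. So by Proposition \ref{prop:MM} it suffices to show that the Gauss map of the projective closure of the model is generically finite.

Suppose not. The parametrization is an immersion at a generic point $\theta$, because $\rho_1(V)=r$. Hence there is a smooth curve through $\theta$ along which the tangent space of the model is constant. Every $f\in V$ which is singular at $\theta$ is singular along this curve. Therefore the tangent vector $\xi\ne0$ of the curve lies in the kernel of the Hessian of every such $f$. This is impossible in case (b).

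In case (a) use the coordinates $(\log z,x)$ and write $\xi=(\xi_z,\xi_x)$. Let $b\ne b'$ be in $B$ and let $g\in\C^d$. There are $f_b\in V_b$ and $f_{b'}\in V_{b'}$ which satisfy
\[
f_b=f_{b'}=0,\qquad z^b\nabla f_b=g=-z^{b'}\nabla f_{b'}
\]
at $\theta$. Then $f=z^bf_b+z^{b'}f_{b'}$ is singular at $\theta$. The $zz$-block of its Hessian is zero and the mixed block is $(b-b')g^\top$. So $g^\top\xi_x=0$ for all $g$, that is, $\xi_x=0$. Next $(b-b')^\top\xi_z=0$ for all $b,b'$, and so $\xi_z=0$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

(i) By Lemma \ref{lem:chain} we have $N=S\nu(T)$. If $T<T_*$, then $N<S^2K$, which proves the first claim. Now let $T\ge T_*+3$, so that $\nu(T-3)\ge SK$.

Let $C_s$ be the span of the polynomials $P_{si}P_{ij}P_{js}$, $i,j\in\cS$, of the closed paths $(s,i,j,s)$. Concatenation of paths gives
\begin{equation}\label{eq:prod}
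C_s\cdot V_s^{T-3}\subset V_s^T .
\end{equation}
We claim that $\rho_1(C_s)=m+1$. Let $E_{ij}$ denote the matrix units. The span of the count matrices $E_{si}+E_{ij}+E_{js}$ contains $E_{ss}$, and hence all $E_{si}+E_{is}$. If $\partial n=0$, then
\[
n=\sum_{i,j}n_{ij}(E_{si}+E_{ij}+E_{js})-\sum_{i,j}n_{ij}(E_{si}+E_{is}).
\]
So these count matrices affinely span $\{n\mid\partial n=0,\ |n|=3\}$. By \eqref{eq:iso} the lowest exponents of the generators of $C_s$ affinely span $\R^m$. Lemmas \ref{lem:ini} and \ref{lem:step} now give the claim.

Put $q=\lfloor K/S\rfloor+1$. Since $m+1<S^2$, we have $(m+1)(q-1)<SK\le\nu(T-3)$. Hence for any $k<q$ points there is a nonzero $f\in V_s^{T-3}$ which is singular at all of them. By \eqref{eq:prod}, $fC_s$ is a subspace of $V_s^T$ whose members are singular at these points. A further generic point imposes $m+1$ independent conditions on $fC_s$. By induction on $k$,
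\[
\rho_q(V_s^T)=(m+1)q .
\]

Next we show that $\nu(T)\ge\nu(T-3)+S^2$. The paths beginning with $1111$ give $\nu(T-3)$ matrices with $n_{11}\ge3$. The paths $(1,2,\dots,2,i,j)$ give $S^2$ distinct matrices with $n_{11}\le1$. It follows that $\nu(T)\ge SK+S^2\ge S^2q$.

Apply Lemma \ref{lem:split} with $q$ points for each of the $S$ layers. Since $(m+1)q+(S-1)q=S^2q$, it gives $\rho_{Sq}(V)=S^2\cdot Sq$. As $Sq\ge K+1$, we get $\rho_{K+1}(V)=S^2(K+1)$, and Lemma \ref{lem:gauss}(a) applies.

\medskip
(ii) Put $x=P_{12}$ and $y=P_{21}$. Let $W$ be the space of polynomials in $x,y$ of total degree at most $T-2$, and let $\delta=\dim W=\binom T2$. Clearly $V_1^T\subset\C\oplus xW$. Summing over the final states shows that $V_1^T$ contains $1$ and the polynomials $x(1-x)^i(1-y)^j$ with $i+j\le T-2$. Hence
\[
V_1^T=\C\oplus xW,\qquad V_2^T=\C\oplus yW,\qquad N=2\delta+2 .
\]
We use the classical plane case of \cite{AH95}: $\rho_q(W)=\min(3q,\delta)$, except that it is one less for $(T,q)=(4,2)$ and $(6,5)$. It suffices to treat $K\le\lceil N/4\rceil$, and then $2K\le\delta+2$.

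Let $K=2q$. Then $3q\le\delta$, and $q\le4$ if $T=6$. So $\rho_q(V_s^T)+q\ge\min(4q,\delta+1)$; in the exceptional case $(T,q)=(4,2)$ this reads $5+2\ge7$. Lemma \ref{lem:split} gives $\rho_K(V)\ge\min(4K,N)$.

Let $K=2q+1$, so that $q\le\delta/4$ and no exception occurs. Put one point at $x=y=0$, $\pi_1=\pi_2$. The polynomials singular there form the subspace $\pi_1xW_0\oplus\pi_2yW_0$ of codimension $4$, where $W_0=\{g\in W\mid g(0)=0\}$. Since $W$ is invariant under translations, the origin is as good as a generic point, and so $\rho_q(W_0)=3q$. Lemma \ref{lem:split} gives
\[
\rho_K(V)\ge4+2\min(\delta-1,4q)=\min(N,4K).
\]
Thus $V$ is nondefective, and Lemma \ref{lem:gauss}(a) gives identifiability. \qed

\subsection{Proof of Theorem \ref{thm:int}}

(i) Put $M=M(R)$. By Lemma \ref{lem:ini} we may assume that $V_b=\C[A_b]$ with $A_b\subset R$. We shall make a sequence of steps. Throughout, $N$ denotes the current total number of points, and the \emph{excess} of a layer is $|A_b|-N/r$.

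Initially every excess is at least $2r^3M$, which implies $|B|<r$. A step lowers $N/r$ by one. So it does not lower the excess of a layer from which it takes at most one point, and it never lowers an excess by more than $r$. Below there will be at most $rM+r^2$ steps which can lower the excess of a layer other than one being deleted. Since $r\ge3$, these excesses always remain at least
\begin{equation}\label{eq:excess}
2r^3M-r^2M-r^3\ge2r^2M .
\end{equation}
In particular such layers always have more than $4M$ points, and they affinely span $\R^d$.

\medskip
\emph{Deleting layers.} Suppose that $B$ is affinely dependent, and let $B'$ consist of the points which occur in some affine dependence. For each $b\in B\setminus B'$, the set $B\setminus\{b\}$ lies in a hyperplane not containing $b$. Hence $B'$ is the set of points of $B$ on a face of the convex hull of $B$, and it contains a vertex $b_0$. The set $B\setminus\{b_0\}$ still affinely spans $\R^e$.

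Choose weights for which the layers are scanned one after another, beginning with $b_0$, and make steps until $A_{b_0}$ is empty. While $|A_{b_0}|>M$, a step takes $d+1$ points from this layer. Once they are selected, the affine span contains either all or none of each other layer. So the step takes at most one point from every other layer. After that at most $M$ further steps are needed, since each of them takes a point of $A_{b_0}$.

We repeat this fewer than $r$ times, until $B$ is affinely independent. At most $rM$ of these steps can lower the excess of a surviving layer. We denote the remaining layers by $A_0,\dots,A_e$.

\medskip
\emph{Adjusting residues.} Fix $K=\lfloor N/r\rfloor$ or $K=\lceil N/r\rceil$, and from now on lower $K$ by one at each step. We arrange that
\begin{equation}\label{eq:res}
|A_i|\equiv K\pmod d\qquad(i=1,\dots,e).
\end{equation}
There is nothing to do for $d=1$. For $d\ge2$ call the variables $x,y,u_3,\dots,u_d$, and fix $i\ge1$. By Lemmas \ref{lem:box}(ii) and \ref{lem:ini} we may replace all layers by subsets of $R$ of the same sizes which contain every exponent of degree at most $4$. Since $B$ is affinely independent, we can add an arbitrary constant to the weights in each layer. We make the following four steps, where $j$ runs over $3,\dots,d$ and ties are broken by a small perturbation.
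\begin{center}
\begin{tabular}{c|c|l|l}
step&weights of $x,y,u_j$&taken from $A_i$&taken from $A_0$\\ \hline
1&$1,\ 3,\ 10$&$1,\ x,\ y,\ u_j$&$1$\\
2&$1,\ 3,\ 10$&$x^2,\ x^3,\ xy,\ xu_j$&$x$\\
3&$3,\ 1,\ 10$&$y^2,\ y^3,\ xy^2,\ yu_j$&$y$\\
4&$1,\ 3,\ 10$&$x^4,\ x^2y$&$x^2,\ x^3,\ u_j$
\end{tabular}
\end{center}
In the first three steps $A_i$ is scanned before all other layers. In the fourth we add $3/2$ to the weights in $A_0$, scan $A_0$ and $A_i$ together, and scan the other layers afterwards. This scan begins with
\[
x^2\in A_0\ \ (3.5),\qquad x^4\in A_i\ \ (4),\qquad x^3\in A_0\ \ (4.5),\qquad x^5,\,x^2y\in A_i\ \ (5),
\]
where the weights are in parentheses. The point $x^5$ is in the affine span of the first three. The span of the four selected points contains all points of the two layers which involve no $u_j$. The next selected points are $u_j\in A_0$, of weight $11.5$, which precede $x^2u_j\in A_i$, of weight $12$.

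The table is computed as if the layers initially contained all monomials. It is valid for our layers, because all selected monomials have degree at most $4$ and the absence of an unselected point does not affect a scan.

The four steps lower $K$ by $4$ and $|A_i|$ by $3d+5$. They take exactly four points from each layer other than $A_0$ and $A_i$. So they change $|A_i|-K$ by $-1$ modulo $d$, and leave $|A_{i'}|-K$ unchanged for $i'\ne0,i$. Repeating this procedure at most $d-1$ times for each $i$, we obtain \eqref{eq:res} after at most $4de\le r^2$ steps.

\medskip
\emph{Separating the layers.} Define integers
\[
K_i=\frac{|A_i|-K}{d}\quad(i\ge1),\qquad K_0=K-\sum_{i\ge1}K_i .
\]
Then
\begin{equation}\label{eq:load}
K+dK_i=|A_i|\quad(i\ge1),\qquad K+dK_0=|A_0|+rK-N,
\end{equation}
and $|rK-N|<r$. By \eqref{eq:excess} we have $dK_i\ge2r^2M-r-1$, so $K_i\ge M+r$ for all $i\ge0$. There are at least two layers, and hence also $K-K_i\ge M+r$. Therefore
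\[
|A_i|-(d+1)K_i\ge K-K_i-r\ge M,
\]
and Lemma \ref{lem:box}(i) gives $\rho_{K_i}(A_i)=(d+1)K_i$. By Lemma \ref{lem:split} and \eqref{eq:load}, the current system satisfies
\[
\rho_K\ge\sum_{i=0}^e\min(|A_i|,K+dK_i)=\min(N,rK).
\]
Lemmas \ref{lem:ini} and \ref{lem:step} carry this back to the original system, for both choices of $K$. This proves (i).

\medskip
(ii) We reduce to (i) with two layers. Put $M=D^{d-1}$ and choose an even integer $h$ with
\[
20(d+1)^3M^{1/d}\le h\le21(d+1)^3M^{1/d}.
\]
Since $M^{1+1/d}=D^{d-1/d}$, we have $\dim V>dhM$. By Lemmas \ref{lem:box}(ii) and \ref{lem:ini} we may assume that $V=\C[A]$ with
\[
Q:=\{0,\dots,h-1\}^d\subset A\subset\{0,\dots,D-1\}^d .
\]

For $i=1,\dots,d$ in turn, scan in the order of decreasing $\alpha_i$, and make steps until no point with $\alpha_i\ge h$ is left. While there are more than $M$ such points, they affinely span $\R^d$ and a step takes no other points. At most $M$ further steps are needed, and each takes at most $d$ points of $Q$. In total $Q$ loses at most $d^2M\le h^d/20$ points. In particular the current set always affinely spans $\R^d$, so the steps are possible. We may therefore assume that
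\[
A\subset Q,\qquad |Q\setminus A|\le h^d/20 .
\]

Let $v=(h/2,1,0,\dots,0)$. A line parallel to $v$ meets $Q$ in at most two points, and two such points differ by $v$. Exactly $h^{d-1}(h-1)/2$ of these lines meet $Q$ twice. In the variables $z=x_1^{h/2}x_2$ and $x_1,x_3,\dots,x_d$, the monomials of $A$ on one line are $z^j\mu$, or $z^j\mu$ and $z^{j+1}\mu$. Here $j\ge0$, and $\mu$ is a Laurent monomial in $x_1,x_3,\dots,x_d$ which determines the line.

Substitute $1+z$ for $z$, and apply Lemma \ref{lem:ini} with a positive weight on $z$. A line with one point yields $\mu$, and a line with two points yields $\mu$ and $z\mu$. We obtain a layered system $\C[A_0]\oplus z\,\C[A_1]$ of dimension at most $h^d$, with $r=d+1\ge3$ and
\[
|A_0|\ge|A_1|\ge\frac{h^{d-1}(h-1)}{2}-\frac{h^d}{20}
\ge\frac{h^d}{3}+2(d+1)^3h^{d-1}.
\]
The last inequality holds because $h\ge20(d+1)^3$. After multiplication by a power of $x_1$, both layers lie in a box $R$ with one side of $h(h+1)/2$ points and $d-2$ sides of $h$ points. Since $M(R)\le h^{d-1}$, part (i) applies. \qed

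\subsection{Proof of Theorem \ref{thm:main}}

Let $R=\{0,\dots,T-1\}^m$ and $M=M(R)=T^{m-1}$. We have seen that the system of \eqref{eq:mc} has $S$ layers of equal dimension, and they lie in $\C[R]$.

For the toric models we use \eqref{eq:iso}, with $|n|=T-1$ fixed, as an affine change of exponents. It corresponds to a linear change of the logarithms of the parameters. Up to a normalizing factor the models become $p(\omega)=z^bx^{\alpha(n(\omega))}$, where
\[
b=({\bf e}_{s_1},{\bf e}_{s_T})\ \text{ for \eqref{eq:thmc}},\qquad
b={\bf e}_{s_1}-{\bf e}_{s_T}\ \text{ for \eqref{eq:thmc0}}.
\]
We identify the affine lattice generated by these points $b$ with $\Z^e$. Then the systems are layered, with $d=m$ and $V_b=\C[A_b]$ for some $A_b\subset R$. In all three cases $|B|<r$:
\begin{center}
\begin{tabular}{c|c|c|c}
model&$e$&$r=m+e+1$&$|B|$\\ \hline
\eqref{eq:mc}&$S-1$&$S^2$&$S$\\
\eqref{eq:thmc}&$2S-2$&$S^2+S-1$&$S^2$\\
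\eqref{eq:thmc0}&$S-1$&$S^2$&$S^2-S+1$
\end{tabular}
\end{center}

We show that the layers of a toric model have nearly equal sizes. Let $b$ and $b'$ correspond to the pairs of end states $(s,t)$ and $(s',t')$. No entry $n_{ij}$ is constant on the affine space $\{n\mid\partial n={\bf e}_s-{\bf e}_t,\ |n|=T-1\}$, because this space is invariant under adding $E_{ij}+E_{ji}-2E_{ii}$ for $i\ne j$. The map $\alpha$ identifies this space with $\R^m$. Hence at most $2S^2M$ points of $A_b$ come from matrices with an entry $0$ or $1$.

For each of the other matrices $n$, the matrix $n-E_{st}+E_{s't'}$ has positive entries. By Euler's theorem it is the count matrix of a path from $s'$ to $t'$. Therefore $|A_{b'}|\ge|A_b|-2S^2M$.

It follows that in all three models
\[
\dim V_b\ge\frac{N}{|B|}-2S^2M\ge\frac Nr+\frac N{r^2}-2S^2M .
\]
By Lemma \ref{lem:chain} we have $N\ge\nu(T)\ge(T/S)^m/m!$, so $N/M\to\infty$ as $T\to\infty$. Hence Theorem \ref{thm:int}(i) applies for large $T$, and it gives part (i). Lemma \ref{lem:box} shows that $\rho_1(V_b)=m+1$, so Lemma \ref{lem:gauss}(a) gives part (ii).

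Finally consider a restricted chain. Up to a common factor, the $\pi_s$ are constants or the principal minors of order $S-1$ of $I-P$. So the system consists of polynomials in $m\ge2$ variables of degree less than $T+S$. It contains $\pi_sV_s^T$ for some $s$ with $\pi_s\ne0$, and thus $N\ge(T/S)^m/m!$. For large $T$, Theorem \ref{thm:int}(ii) gives part (i), and Lemmas \ref{lem:box}(ii) and \ref{lem:gauss}(b) give part (ii). All thresholds on $T$ depend only on $S$. \qed

\section{A numerical example}

Table \ref{tab:two} shows the numbers given by Theorem \ref{thm:all}(ii).

\begin{table}[htbp]
\centering
\caption{Mixtures of two-state chains \eqref{eq:mc}}
\label{tab:two}
\begin{tabular}{l|cccccccc}\hline
$T$&3&4&5&6&7&8&9&10\\ \hline
$N$&8&14&22&32&44&58&74&92\\
finitely identifiable exactly for $K\le$&2&3&5&8&11&14&18&23\\
identifiable for $K\le$&1&2&4&7&10&13&17&22\\ \hline
\end{tabular}
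\end{table}

The data analyzed in \cite{HT} record the sexes, M or F, of the first four children in Amish families. Here $T=4$. A generic mixture of two classes of families is identifiable, and one of three classes is determined up to finitely many choices. With four or more classes, all homogeneous polynomial constraints follow from the two degree one moves
\[
p(\mathrm{MMFM})=p(\mathrm{MFMM}),\qquad p(\mathrm{FFMF})=p(\mathrm{FMFF}).
\]
The corresponding frequencies are $13,11$ and $8,9$. Pearson's statistic for these constraints is $4/24+1/17\approx0.23$ on two degrees of freedom, so the data are consistent with them.

\section{Concluding remarks}

Mixtures give a nested sequence of models between a single chain and the linear model defined by the degree one moves. For long paths we have found the dimension of every member of this sequence.

Two questions remain open. First, our proof gives a very large $T_0(S)$, of the form $\exp(O(S^2\log S))$. We do not know whether the dimension formula holds for shorter paths, except for \eqref{eq:mc} with $S=2$. For \eqref{eq:mc} with $S\ge3$, Theorem \ref{thm:all}(i) leaves at most three lengths undecided for each $K$. Second, for the single value $K=\lfloor N/r\rfloor$ Theorem \ref{thm:main} gives finite identifiability but does not decide uniqueness.

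Theorem \ref{thm:int} uses only degrees and dimensions. It may therefore be useful for mixtures of other models whose parameters are shared over time.

\end{document}
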